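# Algorithmic Lower Bounds for Pruning Random Networks with Iterative Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

IteRand, proposed by Chijiwa et al. [1], trains a random network by pruning it and repeatedly redrawing the pruned weights. It is supported by an existence theorem: about $1/\epsilon$ draws per weight give error $\epsilon$ at a width independent of $\epsilon$. We show that the algorithm does not attain this guarantee. Take the network from the proof of that theorem, fix its first layer at the ideal values, and run IteRand on the output layer with the square loss, single-example SGD, constant hyperparameters and small positive weight decay. For an explicit input distribution, error $\epsilon$ then requires width $\epsilon^{-\Omega(1)}$, *whatever the number of re-samplings*. If all pruned weights are redrawn each time, it requires width $\epsilon^{-1+o(1)}$.

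We also determine how much a better pruner could gain. For an output layer of fixed sparsity whose features are in general position on $D$ examples, no pruner has a convergence exponent above $1/(\lfloor D/2\rfloor+1)$. This exponent is attained for wide layers and small targets. Finally, when both layers are pruned at the smallest width allowed by the existence theorem, no run converges to a generic linear target with at least three times as many outputs as inputs.

## 1 Introduction

The strong lottery ticket hypothesis says that a random network can be trained by pruning alone [2]. It is now a theorem: a given target can be approximated to error $\epsilon$ by a subnetwork of a random network that is wider by a logarithmic factor [3, 4, 5].

Chijiwa et al. [1] proposed to remove this factor by redrawing pruned weights during training. Their Theorem 4.1 states that with $R$ draws per weight, a width overhead of order $\lceil(\epsilon R)^{-2}\rceil$ suffices, when dimensions and failure probability are fixed. The overhead is therefore constant once $R$ is of order $1/\epsilon$. They note that the theorem concerns existence only, and ask whether its polynomial dependence can be reduced. They also expect re-sampling to combine well with future pruning algorithms.

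The existence proof lets each weight wait for a value that fits the target. IteRand works under two further constraints. It judges weights by gradient-based scores. It also has to remove a weight from the working network before that weight can change.

In this paper, we show that both constraints are costly. On the output layer of the construction in [1], with the input dimension fixed, the required width overhead is as follows.

| Procedure | Overhead for error $\epsilon$ |
|---|---|
| Best mask of any size, no re-sampling [4] | $O(\log(1/\epsilon))$ |
| Re-sampling directed by the target [1] | $O(1)$ |
| IteRand with constant hyperparameters and weight decay, any $R$ (Corollary 3.2) | $\epsilon^{-\Omega(1)}$ |

Under these hyperparameters, unlimited re-sampling leaves the algorithm exponentially behind what pruning alone can express. For other optimizers and schedules we prove trade-offs between the width and $R$ (Theorem 3.3). For arbitrary pruners of an output layer we bound the convergence exponent, sharply for features in general position (Theorem 3.4). Our last result treats the full two-layer network at minimal width (Theorem 3.5).

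## 2 Background

**Notation and setup.** Let $\sigma$ be the ReLU and $\|h\|=\sup_{\|x\|_\infty\le1}|h(x)|$. Logarithms are natural. We fix features $\phi_1,\dots,\phi_n$ with $0<b\le\|\phi_i\|\le1$, which may be computed by any frozen network. Unit $i$ has a weight $v_i\sim U[-1,1]$, drawn independently. A mask is a set $S$ of exactly $k$ units, where $1\le k<n$. It defines the network $\sum_{i\in S}v_i\phi_i$. The target is denoted by $f$.

**IteRand.** Each unit has a score. The initial scores lie in $[-3,3]$ and are independent of all other randomness. The mask $S_t$ consists of the $k$ largest scores at time $t$, with ties broken by index. We write $g_t$ for its network and $E_t=\|f-g_t\|$ for the error. Step $t\ge1$ has three parts.

1. Draw an input $x_t$ and compute the negative mask gradient of the square loss,
$$G_{i,t}=\big(f(x_t)-g_{t-1}(x_t)\big)\,v_i\,\phi_i(x_t).$$
2. Update the score vector, and hence the mask, by SGD with learning rate $\eta>0$, momentum $\mu\in[0,1)$ and weight decay $\lambda$:
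$$z_t=\mu z_{t-1}-G_t+\lambda s_{t-1},\qquad s_t=s_{t-1}-\eta z_t,\qquad z_0=0.\tag{1}$$
3. If $K$ divides $t$, redraw each $v_i$ with $i\notin S_t$ independently with probability $r\in(0,1]$.

This is Algorithm 3 of [1] applied to the output layer. Parts 1 and 2 alone are edge-popup [2]. In $N$ steps, each weight has at most $R=\lceil N/K\rceil$ draws that can be used.

**The block network.** Its features are $m$ copies of each of $\sigma(x_l)$ and $\sigma(-x_l)$, for $l=1,\dots,d$. Thus $n=2md$, and we call the $m$ copies of one feature a *group*. This is the scalar-output network of [1, Lemma A.6], with the first layer at the mask and values that the proof there aims for.

Re-sampling solves this instance at constant width. Let $f(x)=Fx$ with $|F_l|\le1$, and take $m\ge2$ and $k=2d$. In the group of $\sigma(\pm x_l)$, keep the weight closest to $\pm F_l$. After $R$ rounds the error is $O(\log R/R)$ with high probability.

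## 3 Lower bounds

### 3.1 Setup

Inputs are i.i.d. and lie in $[-1,1]^d$. The main theorem uses three assumptions.

- **(A1) Random scale.** The features and the target are positively homogeneous. The input is $x=\rho\hat x$, where $\rho\in[0,1]$ and $\hat x\in[-1,1]^d$ are independent. For every $a\in[\frac12,1]$, the law of $a\rho^2$ is at most $\Gamma$ times the law of $\rho^2$.
- **(A2) Inactive features.** Any two features vanish simultaneously with probability at least $\pi>0$. This is not needed when $K=1$.
- **(A3) Pruned units see the residual.** There is $\kappa\in(0,1]$ such that, for every mask $S$ and every $h\in\mathrm{span}(f,\phi_1,\dots,\phi_n)$,
$$\max_{j\notin S}\mathbb E|h(x)\phi_j(x)|\ge\kappa\|h\|.$$

A *local rule* is any replacement for (1) in which $s_{i,t}$ is a function of $i$, $t$, the initial score $s_{i,0}$, the values that $v_i$ has taken, and $G_{i,1},\dots,G_{i,t}$. The function may depend on $f$. Local rules include SGD and Adam with any prescribed schedule.

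A *pruner* is any rule that chooses masks of size $k$ from the target, the current weights and the past.

### 3.2 Formulation and main results

**Theorem 3.1 (Main Theorem).** *Assume (A1)–(A3), $0<\eta\lambda<(1-\sqrt\mu)^2$ and $\|f\|\le\kappa k/16$. There are $c,C>0$, depending only on $\eta,\mu,\lambda,K,r,b,\Gamma,\pi,\kappa$, such that for every $N\ge1$ and $0<\epsilon<\frac12$,*
$$\mathbb P(E_N\le\epsilon)\le Cn\epsilon^{c}.$$
*If $r=1$, then*
$$\mathbb P(E_N\le\epsilon)\le Cn\epsilon\log^{K+2}(1/\epsilon).$$

Neither bound depends on $N$. In particular, the error does not tend to zero in probability at any fixed width. The condition on $\eta\lambda$ holds for the initial learning rates used in the vision experiments of [1], where $\eta\lambda\le5\cdot10^{-5}$ and $\mu=0.9$.

**Corollary 3.2.** *Fix $d$ and hyperparameters as in Theorem 3.1. Consider the block network with $n-k>m$, with $\rho\sim U[0,1]$ and $\hat x$ uniform on $\{-1,0,1\}^d$. Let $f$ be linear with $\|f\|\le 3^{-d-1}k/(32d)$. If $\mathbb P(E_N\le\epsilon)\ge\frac12$ for some $N$, then $m\ge\epsilon^{-\Omega(1)}$ as $\epsilon\to0$. If $r=1$, then $m\ge\epsilon^{-1+o(1)}$.*

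The condition $n-k>m$ says that the sparsity exceeds $1/(2d)$. The condition on $f$ admits a fixed ball of targets at every width, and all targets with $\|F\|_2\le1$ once $k$ is large in terms of $d$.

The next result allows annealing, zero weight decay and other optimizers. In exchange, it depends on $R$.

**Theorem 3.3.** *Let $P=\mathbb P(\min_{1\le t\le N}E_t\le\epsilon)$ and $R=\lceil N/K\rceil$.*

*(a) Assume (A1), use any local rule, and let $\bar\epsilon=\epsilon/b\le1/e$. Then*
$$P\le4nR\,\bar\epsilon^{\,r/(4K\log(64\Gamma))}.$$
*If $r=1$, then $P\le e\,nR\,\bar\epsilon\,(32\Gamma\log(1/\bar\epsilon))^K$.*

*(b) In the block network, use (1) with any loss, any mini-batches, and any $\eta_t,\mu_t,\lambda_t$ chosen from the past. For every $K$ and every integer $J\ge1$,*
$$P\le nR\big((1-r)^J+2m^{5J}\epsilon\big).$$
*In particular, $P\le2nRm^5\epsilon$ when $r=1$.*

For $r=1$ and fixed $K$, part (a) is optimal up to the logarithmic factor. To see this, let $k=1$, let all features equal $\phi$, let $f=w\phi$ with $|w|\le1$, and use the score $-|v_i-w|$. This rule keeps the best of at least $(n-1)R$ draws. Part (b) with $K=N$ and $r=1$ also covers edge-popup, for any running time.

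We now allow every pruner. We take one mask per re-sampling round, so $K=1$. The features may be any nonzero vectors in a normed space, such as their values on a training set. Their *spark* is the smallest number of them that are linearly dependent [12].

**Theorem 3.4.** *Let $f\ne0$, $r\in(0,1]$ and $q=\lceil\mathrm{spark}/2\rceil$.*

*(a) For every pruner and every $\omega>1/q$, almost surely $E_t>t^{-\omega}$ for infinitely many $t$. If the features are linearly independent, then almost surely $E_t\not\to0$.*

*(b) Suppose that the features lie in $\mathbb R^D$, that any $D$ of them are independent, and that $n>D$, so that $q=\lfloor D/2\rfloor+1$. If $\min(k,n-k)\ge Dq$, then for every sufficiently small $f$, some pruner achieves $E_t=O((\log t/t)^{1/q})$ almost surely.*

Suppose that $f$ is a combination of $k$ features with coefficients in $[-1,1]$. A pruner that cares only about round $R$ can then reach error $O(\log R/R)$ by tuning the weights one at a time. Part (a) shows that this exponent can be sustained along a run only if two features are proportional, as they are in the block network. In general position the optimal exponent is about $2/D$, and extra width does not improve it.

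Our last result concerns the network of [1, Theorem 4.1] at its smallest width, with nothing frozen.

**Theorem 3.5.** *Let $d_1\ge3d_0$, and let any $d_0$ rows of $W\in\mathbb R^{d_1\times d_0}$ be independent. Consider $V\sigma(Ux)$ with $2d_0$ hidden neurons and independent $U[-1,1]$ weights. Suppose that both layers are masked and only pruned weights are redrawn. Almost surely, there is no sequence of masks, of any sizes, for which the networks converge to $Wx$ uniformly on the cube.*

### 3.3 Proof ideas for Theorem 3.1

We sketch the case $K=r=1$ and $\mu=0$. Complete proofs of all results are in Appendix A.

The first point is that *an accurate network is rarely created*. Let $\theta$ be the youngest weight in $g_t$. A weight that is pruned once is lost, so $S_t$ must be the mask chosen one step after $\theta$ was drawn. A union bound over masks would cost $\binom nk$.

However, $\theta$ affects the other scores only through one number, of the form $\rho^2(c-c'\theta)$. It affects the mask through one further bit, namely whether its own unit is kept. The factor $\rho^2$ hides all but the sign and order of magnitude of $c-c'\theta$. The other kept weights therefore cannot be chosen to cancel $\theta$ precisely. Each round creates an $\epsilon$-accurate network with probability $O(n\epsilon\log(1/\epsilon))$.

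The second point is that *an accurate network does not last*. While it is in use, all gradients are $O(\epsilon)$. Weight decay then shrinks all scores to $O(\epsilon)$ within $O(\log(n/\epsilon))$ steps. The mask depends only on the order of the scores, so these small gradients can now change it. Some weight is evicted and redrawn, and the network is gone. Consequently, only the last $O(\log^2(n/\epsilon))$ rounds contribute to $E_N$.

## 4 Related work

**Strong lottery tickets.** Malach et al. [3] proved existence at polynomial width. Pensia et al. [4] and Orseau et al. [5] reduced the overhead to a logarithm, the former through Lueker's subset-sum theorem [6]. Kumar and Natale [7] recently unified the continuous and quantized settings. The lower bound in [4] counts subnetworks. Ferré et al. [8] proved an $\Omega(1/\epsilon)$ bound for pruning whole neurons in input dimension at least two. Both lower bounds show that a good subnetwork does not exist. In our instances the available draws do contain accurate networks.

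**Finding the tickets.** Ye et al. [14] give guarantees for a greedy procedure that differs from edge-popup. Christopherson et al. [9] enlarge the score space of edge-popup. They prove that this preserves all masks, and note that it does not guarantee that training finds a good one. We know of no earlier width lower bound for the score dynamics of edge-popup or IteRand.

**Techniques.** Li and Arora [10] showed that weight decay with a constant learning rate can prevent convergence of scale-invariant models. Lemma A.3 uses the same mechanism for top-$k$ scores. Leaving one random coefficient unrevealed is a standard device in smoothed analysis, as in Beier and Vöcking [11]. The use of the spark to control differences of sparse representations comes from Donoho and Elad [12].

## 5 Limitations

Our results have the following restrictions.

(1) Theorems 3.1, 3.3 and 3.4 concern a masked output layer. Theorem 3.5 allows both layers to change, but only at the minimal width and for tall targets.

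(2) Theorem 3.1 requires constant hyperparameters and positive weight decay. It follows the pseudo-code of [1] in ranking signed scores. For cosine annealing, the applicable bounds are the weaker Theorems 3.3 and 3.4.

(3) The constants in Theorem 3.1 are very large for practical hyperparameters, and $c$ is very small when $r<1$. The theorem describes the limit $\epsilon\to0$ and does not contradict the accuracy gains measured in [1]. We prove no matching upper bound for SGD scores.

(4) All proofs use continuous weights, so they do not cover the signed constant distribution.

## 6 Conclusion

Re-sampling removes the width overhead when the target directs it. With constant-step SGD scores and weight decay on the output layer of the same construction, the overhead is polynomial however long the algorithm runs. A better pruner can restore convergence. For generic output features, its best possible exponent still decreases with the number of training examples.

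## Appendix A. Proofs

For every unit and every re-sampling time, we generate in advance a uniform value and a coin with heads probability $r$. The value is installed if the unit is pruned and the coin shows heads.

### A.1 The youngest kept weight

*Epoch* $a\ge0$ consists of steps $aK+1,\dots,(a+1)K$. A value installed at time $aK$ is *born in epoch $a$*, and the initial values are born in epoch $0$. Let $a(t)$ be the latest birth epoch among the values used by $g_t$. Define
$$p_a(\epsilon)=\mathbb P\big(\exists t\ge1:\ a(t)=a,\ E_t\le\epsilon\big).$$

Fix $a$. Let $B_j$ be the set of units that are not redrawn at any of the times $(a+1)K,\dots,(a+j)K$. Thus $B_0$ contains all units.

**Lemma A.1.** *For every $J\ge0$, we have $\mathbb P(|B_J|>k)\le n(1-r)^J$. If $|B_J|\le k$, $t\ge(a+J)K$ and $a(t)=a$, then $S_t=B_J$.*

**Proof.** Put $X_j=\max(|B_j|-k,0)$. At the next re-sampling time, at least $X_j$ members of $B_j$ are pruned. Select $X_j$ of them before looking at the coins. Then $X_{j+1}$ is at most the number of selected units whose coins show tails. Hence $\mathbb EX_{j+1}\le(1-r)\mathbb EX_j$, and Markov's inequality gives the first claim.

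For the second claim, $a(t)=a$ implies $S_t\subseteq B_J$, and $|S_t|=k$. ∎

Outside the event $|B_J|>k$, every network with $a(t)=a$ therefore uses the values of epoch $a$ on one of the *candidates*
$$S_{aK+1},\ \dots,\ S_{(a+J)K},\ B_J.\tag{2}$$
That candidate contains a unit whose value was born in epoch $a$.

The next lemma limits what can be learned about that value.

**Lemma A.2.** *Let $\theta\sim U[-1,1]$, and let $\rho_1,\rho_2,\dots$ be independent copies of the variable $\rho$ in (A1), independent of $\theta$. A player makes $T$ adaptive queries $(c_t,c_t')\in\mathbb R^2$. Each answer consists of $\rho_t^2(c_t-c_t'\theta)$ and one arbitrary bit, which may depend on $\theta$. The player then outputs a set of measure at most $2\ell$. For every $\gamma\in(0,1]$, this set contains $\theta$ with probability at most $(16\Gamma/\gamma)^T\ell^{1-\gamma}$.*

**Proof.** First omit the bits. For an interval $I$, let $V_T(I)$ be the supremum over players of $\int_I\mathbb P_\theta(\text{win})\,d\theta$. We prove by induction that
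$$V_T(I)\le(8\Gamma/\gamma)^T|I|^\gamma(2\ell)^{1-\gamma}.\tag{3}$$
For $T=0$, this follows from $V_0(I)\le\min(|I|,2\ell)$.

Let $(c,c')$ be the first query. If $c'=0$, the answer is independent of $\theta$ and the induction hypothesis applies directly. Otherwise put $\theta_0=c/c'$, and divide $I\setminus\{\theta_0\}$ into the cells
$$I\cap\{\theta:\ 2^{j-1}<\pm(\theta-\theta_0)\le2^j\},\qquad j\in\mathbb Z.$$
On one cell, the answer is $\mp c'2^j\,a\rho^2$ with $a\in(\frac12,1]$. By (A1), its law is at most $\Gamma$ times the law of $\mp c'2^j\rho^2$, which does not depend on $\theta$. Integrating over the answer shows that the cell contributes at most $\Gamma\,V_{T-1}(\text{cell})$.

On each side of $\theta_0$, at most two dyadic intervals are only partly contained in $I$. The remaining cells have lengths that are distinct powers of two, each at most $|I|$. Since $1-2^{-\gamma}\ge\gamma/2$,
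$$\sum_{\text{cells}}|\text{cell}|^\gamma\le2\Big(2+\frac1{1-2^{-\gamma}}\Big)|I|^\gamma\le\frac8\gamma|I|^\gamma .$$
This proves (3). Taking $I=[-1,1]$ gives a winning probability of at most $(8\Gamma/\gamma)^T\ell^{1-\gamma}$.

Now restore the bits. For each of the $2^T$ bit strings, consider the player who receives no bits and acts as if it received that string. Whenever the original player wins, one of these players wins. A union bound finishes the proof. ∎

### A.2 Proof of Theorem 3.3

For $1\le t\le N$ we have $a(t)<R$. It therefore suffices to bound $p_a(\epsilon)$ uniformly in $a$ and multiply by $R$.

Fix $a$, $J$ and a unit $i$. Let $\theta$ be the value generated for $i$ at time $aK$. Condition on the history up to the choice of $S_{aK}$, on all coins, and on all generated values except $\theta$. For $a=0$, this history consists of the initial scores. We need only consider the case in which $\theta$ is installed.

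**Part (a).** Condition also on all later directions $\hat x_t$, and put $T=KJ$. During each of the next $T$ steps, show an observer the bit $\mathbf 1[i\in S_t]$ and the number
$$\xi_t=\rho_t^2\,(f-g_{t-1})(\hat x_t).$$
By homogeneity, $G_{j,t}=\xi_tv_j\phi_j(\hat x_t)$. The observer can thus compute every score other than that of $i$. Together with the bit, these scores determine $S_t$. The coins then determine which units are redrawn.

By induction, the observer knows all masks so far and all weights except $\theta$. Hence $(f-g_{t-1})(\hat x_t)$ is an affine function of $\theta$ whose coefficients are known before step $t$. The observer is therefore a player in Lemma A.2.

After $T$ steps the observer knows the $T+1$ candidates (2). For each candidate containing $i$, the values of $\theta$ that give error at most $\epsilon$ form a set of diameter at most $2\bar\epsilon$. The observer outputs the union of these sets, so we may take $\ell=(T+1)\bar\epsilon\le2^T\bar\epsilon$. Summing over $i$ and adding the bound of Lemma A.1 gives
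$$p_a(\epsilon)\le n(1-r)^J+n(32\Gamma/\gamma)^{KJ}\,\bar\epsilon^{\,1-\gamma}.$$

For general $r$, take $\gamma=\frac12$ and $J=\lfloor\log(1/\bar\epsilon)/(4K\log(64\Gamma))\rfloor$. With $c_0=r/(4K\log(64\Gamma))$, the two terms are at most $e\,n\bar\epsilon^{\,c_0}$ and $n\bar\epsilon^{\,1/4}$. For $r=1$, take $J=1$ and $\gamma=1/\log(1/\bar\epsilon)$. We obtain
$$p_a(\epsilon)\le4n\bar\epsilon^{\,c_0},\qquad\text{and}\qquad p_a(\epsilon)\le e\,n\bar\epsilon\,(32\Gamma\log(1/\bar\epsilon))^K\ \text{ if }r=1.\tag{4}$$

**Part (b).** Consider the $m-1$ other units in the group of $i$. Their gradients have the form $\zeta_tv_j$, where $\zeta_t$ is common to the group. As long as such a unit $j$ has not been redrawn after time $aK$, its score is a linear combination of $s_{j,aK}$, $z_{j,aK}$ and $v_j$. The coefficients are the same for all these units.

Associate with $j$ the point $(s_{j,aK},z_{j,aK},v_j,j)\in\mathbb R^4$. These points do not depend on $\theta$. Among the units not yet redrawn, the kept ones are cut out by a halfspace, with the last coordinate accounting for ties. Halfspaces in $\mathbb R^4$ have VC dimension $5$. By Sauer's lemma [13], they cut out a family $\mathcal Q$ of at most $\sum_{l\le5}\binom{m-1}l\le m^5$ subsets. This family contains the full set.

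Given the coins, the part of $B_j$ among these $m-1$ units is determined by $j$ members of $\mathcal Q$. So the part of $B_J$ has at most $m^{5J}$ possibilities. If $t\le(a+J)K$ and $a(t)=a$, the part of $S_t$ is determined by at most $J-1$ members for the re-sampling times and one member for time $t$. Padding with the full set gives at most $m^{5J}$ further possibilities. None of these possibilities depends on $\theta$.

Evaluate the network at the signed coordinate vector where only this group is active. For each possibility, error at most $\epsilon$ confines $\theta$ to an interval of length $2\epsilon$, which has probability at most $\epsilon$. Summing over $i$ gives $p_a(\epsilon)\le n(1-r)^J+2nm^{5J}\epsilon$. ∎

### A.3 Proof of Theorem 3.1

Constants in this subsection depend only on the parameters listed in the theorem.

Let $\alpha,\beta$ be the roots of $y^2-(1+\mu-\eta\lambda)y+\mu$. The condition on $\eta\lambda$ gives $0\le\beta<\alpha<1$. With $s_{-1}=s_0$, the update (1) becomes
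$$s_t=(\alpha+\beta)s_{t-1}-\alpha\beta s_{t-2}+\eta G_t.\tag{5}$$
Put $H_l=\sum_{j=0}^l\alpha^j\beta^{l-j}$, so that $H_0=1$ and $0\le H_l\le(l+1)\alpha^l$. For $L\ge1$,
$$s_{t_0+L}=H_Ls_{t_0}-\alpha\beta H_{L-1}s_{t_0-1}+\eta\sum_{l=0}^{L-1}H_lG_{t_0+L-l}.\tag{6}$$
Since $|G_{i,t}|\le\|f\|+k\le2n$, all scores are bounded by $Cn$ at all times.

**Lemma A.3.** *Let $\epsilon\le\kappa/16$. There are $c_1>0$ and a multiple $\Lambda$ of $K$, with $\Lambda\le C\log(n/\epsilon)$, such that the following holds. At any multiple of $K$, after re-sampling, condition on the past. Let $S$ be any $k$-set whose current weights give an error in $(\epsilon/2,\epsilon]$. Then, with probability at least $c_1$, some unit of $S$ is redrawn within the next $\Lambda$ steps.*

**Proof.** Let $t_0$ be the next re-sampling time. If $S_{t_0}\ne S$, some unit of $S$ is pruned, and it is redrawn with probability $r$. So assume $S_{t_0}=S$. Write $g$ for the network of $S$, and put $h=f-g$. Note that $\|g\|\le\kappa k/8$.

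*Step 1: the mask leaves $S$.* By (A3), some $j\notin S$ has $\mathbb E|h\phi_j|\ge\kappa\|h\|$. Since $|h\phi_j|\le\|h\|$, there is a sign $\chi\in\{-1,1\}$ for which
$$X=\{x:\ \chi h(x)\phi_j(x)\ge\kappa\|h\|/2\}$$
has probability at least $\kappa/4$.

Let $\Delta_t=s_{j,t}-\frac1k\sum_{i\in S}s_{i,t}$. While the mask is $S$, this quantity follows (5) with input
$$u_t=h(x_t)\big(v_j\phi_j(x_t)-g(x_t)/k\big).$$
We always have $|u_t|\le2\|h\|$. If $x_t\in X$ and $\chi v_j\ge\frac12$, then $u_t\ge\kappa\|h\|/8$.

Choose a constant positive multiple $L_0$ of $K$ with $2\sum_{l\ge L_0}H_l\le\kappa/16$. Then choose a multiple $L$ of $K$, with $L_0<L\le C\log(n/\epsilon)$, so large that the first two terms of (6) change $\Delta_{t_0+L}$ by at most $\eta\kappa\epsilon/32$.

Consider the event that both of the following hold:

- the last $L_0$ inputs up to time $t_0+L$ lie in $X$;
- at each of the times $t_0+L-L_0,\dots,t_0+L-K$ that is a multiple of $K$, the coin of $j$ shows heads and its generated value $v$ satisfies $\chi v\ge\frac12$.

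This event has probability at least $c_2=(\kappa/4)^{L_0}(r/4)^{L_0/K}$. If it occurs and the mask remains $S$ throughout, then (6) gives
$$\Delta_{t_0+L}\ge\eta\|h\|\Big(\frac\kappa8-\frac\kappa{16}\Big)-\frac{\eta\kappa\epsilon}{32}>0.$$
Thus $j$ outranks a member of $S$, which is a contradiction. Hence the first time $\tau>t_0$ with $S_\tau\ne S$ satisfies $\tau\le t_0+L$ with probability at least $c_2$.

*Step 2: a unit of $S$ is redrawn.* Condition on the history up to the choice of $S_\tau$. Take $i'\in S\setminus S_\tau$ and $j'\in S_\tau\setminus S$, and put $\delta_t=s_{j',t}-s_{i',t}$. Then $\delta_{\tau-1}\le0\le\delta_\tau$. So $Y_t=\delta_t-\beta\delta_{t-1}$ satisfies $Y_\tau\ge\delta_\tau\ge0$.

Let $t'\ge\tau$ be the first re-sampling time from $\tau$ onward. By (A2), with probability at least $\pi^{K-1}$, both $\phi_{i'}$ and $\phi_{j'}$ vanish on the inputs at all steps in $(\tau,t']$. During those steps, (5) gives
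$$Y_t=\alpha Y_{t-1},\qquad\delta_t=\beta\delta_{t-1}+Y_t.$$
Thus $\delta_t$ stays nonnegative, and it stays positive if $\delta_\tau>0$. If $\delta_\tau=0$, the tie-breaking order favors $j'$. In both cases $j'$ still outranks $i'$ at time $t'$, so $S_{t'}\ne S$. Some unit of $S$ is then pruned, and it is redrawn with probability $r$.

Since $t'\le t_0+L$, the lemma holds with $\Lambda=L+K$ and $c_1=c_2\pi^{K-1}r$. ∎

**Proof of Theorem 3.1.** By enlarging $C$, we may assume $\epsilon\le\min(\kappa/16,b/e)$ and $n\le1/\epsilon$. We first bound the probability of the event $\mathcal E=\{\epsilon/2<E_N\le\epsilon\}$.

Fix $a$ with $aK<N$, and put $J=\lfloor(N-aK)/(2K)\rfloor$. Suppose that $\mathcal E$ occurs and $a(N)=a$. By Lemma A.1, either $|B_J|>k$ or $S_N=B_J$.

In the second case, $B_J$ is a $k$-set that is known at time $(a+J)K$. Its error lies in $(\epsilon/2,\epsilon]$, and none of its units is redrawn during the following $(N-aK)/2$ steps. Applying Lemma A.3 to successive blocks of length $\Lambda$, we get
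$$\mathbb P(\mathcal E,\ a(N)=a)\le n(1-r)^J+(1-c_1)^{\lfloor(N-aK)/(2\Lambda)\rfloor}\le Cn\,e^{-c_3(N-aK)/\Lambda}$$
for a constant $c_3>0$.

The sum of these bounds over all $a$ with $N-aK>N_0$ is at most $Cn\Lambda e^{-c_3N_0/\Lambda}$. This is at most $\epsilon$ for a suitable $N_0\le C\log^2(1/\epsilon)$. At most $N_0/K+1$ epochs remain, and each contributes at most $p_a(\epsilon)$. Therefore
$$\mathbb P(\epsilon/2<E_N\le\epsilon)\le\epsilon+C\log^2(1/\epsilon)\,\sup_ap_a(\epsilon).$$

Insert (4), and sum over the levels $\epsilon,\epsilon/2,\epsilon/4,\dots$. The event $E_N=0$ has probability zero by Theorem 3.3(a). This gives the first bound with $c=c_0/2$, and the second bound when $r=1$. ∎

**Proof of Corollary 3.2.** We have $b=1$. The variable $\rho^2$ has density $1/(2\sqrt y)$ on $(0,1]$, so (A1) holds with $\Gamma=\sqrt2$. Assumption (A2) holds with $\pi=1/9$.

For (A3), write $h=\sum_l\big(h_l^+\sigma(x_l)+h_l^-\sigma(-x_l)\big)$. Its largest coefficient has absolute value $M\ge\|h\|/d$. By symmetry, suppose that this coefficient is $h_l^+$. Since $n-k>m$, some pruned unit $j$ has $\phi_j\ne\sigma(-x_l)$.

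- If $\phi_j=\sigma(x_l)$, then $|h\phi_j|=M$ at the coordinate vector $e_l$.
- Otherwise $\phi_j=\sigma(\pm x_{l'})$ with $l'\ne l$. This feature equals $1$ at both $\pm e_{l'}$ and $\pm e_{l'}+e_l$, and the values of $h$ at these two points differ by $M$.

In either case, $|h\phi_j|\ge M/2$ at some point of $\{-1,0,1\}^d$. Since $\mathbb E\rho^2=\frac13$, (A3) holds with $\kappa=3^{-d-1}/(2d)$. Theorem 3.1 now applies with $n=2md$. ∎

### A.4 Proof of Theorem 3.4

Let $w(t)$ be the vector of effective weights, $w_i(t)=v_i\mathbf 1[i\in S_t]$.

**Lemma A.4.** *If $w(t+1)-w(t)\to0$, then $w(t)$ converges, and each coordinate of the limit is zero or one of the values generated for that coordinate.*

**Proof.** A weight is constant during each period in which it is kept. Every such period, except possibly the first, begins with a jump from $0$ to that value. If there are infinitely many periods, these values tend to zero. Otherwise the coordinate is eventually constant. ∎

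There are only countably many possible limits of this form. Since $f\ne0$ and every $\phi_i\ne0$, each of them represents $f$ with probability zero. Consequently,
$$\mathbb P\big(E_t\to0\ \text{ and }\ w(t+1)-w(t)\to0\big)=0.\tag{7}$$

**Part (a).** If the features are independent, then $E_t\to0$ implies $w(t+1)-w(t)\to0$, and (7) applies. Assume from now on that the spark is finite. Constants may depend on the features.

Call a time *clean* if all $n$ coins at that time show heads. Let $t^*$ be the last clean time before $t$, and put $L_t=\lceil\log^2t\rceil$. By the Borel–Cantelli lemma, almost surely $t^*\ge t-L_t$ for all large $t$. Every value in $g_t$ either appears in $g_{t^*}$ or was installed at a time in $[t^*,t)$.

Let $\mathcal B_t$ be the event that $E_t\le t^{-\omega}$ and $g_t$ uses at least $q$ values installed at times in $[t-L_t,t)$. Condition on the history up to the choice of $S_{t-L_t}$. Each coordinate of $w(t)$ is zero, its value at that time, or one of the next $L_t$ generated values. This gives at most $(L_t+2)^n$ patterns.

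Any $q$ features are independent, because $q<\mathrm{spark}$. A fixed pattern with at least $q$ new values therefore has error at most $t^{-\omega}$ with probability at most $Ct^{-\omega q}$. Since $\omega q>1$, the probabilities $\mathbb P(\mathcal B_t)$ are summable. Almost surely, only finitely many $\mathcal B_t$ occur.

Now suppose that $E_t\le t^{-\omega}$ for all large $t$. Then, eventually, $g_t$ uses at most $q-1$ values that do not appear in $g_{t^*}$. Both masks have size $k$, so $w(t)-w(t^*)$ has at most $2(q-1)<\mathrm{spark}$ nonzero coordinates. The corresponding features are independent, so
$$\|w(t)-w(t^*)\|_\infty\le C(E_t+E_{t^*})\to0.$$
Since $(t+1)^*$ is either $t$ or $t^*$, it follows that $w(t+1)-w(t)\to0$. By (7), this has probability zero.

**Part (b).** Choose $D$ disjoint blocks of $2q\ge D+1$ units each. Each block carries a nontrivial relation $\sum_ic_i\phi_i=0$. For any division of the block into halves $T,T'$ of size $q$, the vector
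$$y_T=\sum_{i\in T}c_i\phi_i=-\sum_{i\in T'}c_i\phi_i$$
can be represented on either half.

We claim that these vectors span $\mathbb R^D$. Suppose that a linear functional $\psi$ vanishes on all of them. Then every $q$ of the $2q$ numbers $c_i\psi(\phi_i)$ sum to zero. Exchanging one index shows that these numbers are all equal, so they are all zero. The support of $c$ has at least $D+1$ elements, whose features span $\mathbb R^D$. Hence $\psi=0$, which proves the claim.

We can therefore choose one division in each block so that the resulting vectors $y_1,\dots,y_D$ form a basis. Every sufficiently small vector is then $\sum_a\tau_ay_a$, where each term can be represented on either half of its block with coefficients in $[-\frac12,\frac12]$. We call these coefficients the *ideal values* for that vector.

Since $n-k\ge Dq$, there are $k-Dq$ further units outside the blocks. The pruner first treats these in turn. It prunes each one until its weight is very small, and then keeps it forever. This takes finite time almost surely. It then computes the ideal values for $f$ minus the contribution of these units.

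From then on, it keeps in each block the half whose weights are closer to their ideal values in the maximum norm. This distance never increases. For $\delta\le\frac12$, each round redraws the whole pruned half to within $\delta$ of its ideal values with probability $(r\delta)^q$. After $t$ further rounds, the distance thus exceeds $(2\log t/t)^{1/q}/r$ with probability at most $t^{-2}$, for large $t$. The Borel–Cantelli lemma completes the proof. ∎

### A.5 Proof of Theorem 3.5

Let $\mathcal C$ be the column space of $W$. A nonzero vector in $\mathcal C$ has at most $d_0-1$ zero entries.

We first describe the exact representations $V\sigma(Ux)=Wx$. Let $u_j$ be the rows of $U$ and $v_j$ the columns of $V$. Taking even and odd parts gives
$$\sum_jv_j|u_jx|=0,\qquad\tfrac12\sum_jv_ju_j=W.$$
Divide the neurons with $u_j\ne0$ into classes according to the line spanned by $u_j$. The functions $|ux|$ for distinct lines are linearly independent, so $\sum v_j\|u_j\|_2=0$ within each class. In particular, a class with one neuron contributes nothing to $W$. Any class contributes rank at most one.

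Since $W$ has rank $d_0$, there must be exactly $d_0$ classes of two neurons each. The two outgoing vectors in each class are nonzero and proportional. These $d_0$ directions span a space containing $\mathcal C$, and hence equal to $\mathcal C$. Thus *every column of $V$ is a nonzero vector in $\mathcal C$*.

Now suppose that the masked networks $(U_t,V_t)$ converge to the target. Their entries are bounded, and every limit point is an exact representation. Let $(V,V')$ be a limit point of $(V_t,V_{t+1})$. Only pruned weights are redrawn, so in each entry $V$ and $V'$ agree or one of them is zero.

A column of $V-V'$ therefore has at most $2(d_0-1)$ nonzero entries, and so at least $d_0$ zero entries. It lies in $\mathcal C$, so it vanishes. We conclude that $V_{t+1}-V_t\to0$.

By Lemma A.4, $V_t$ converges to a matrix whose entries are zeros and generated values. Its first column is a nonzero vector in $\mathcal C$. There are countably many possibilities for this column. Each lies in $\mathcal C$ with probability zero, because $\mathcal C$ contains no coordinate axis: given the other entries, at most one value of a chosen random entry puts the column in $\mathcal C$. The resulting null event does not depend on the masks, which proves the theorem. ∎
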